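\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}

\title{\textbf{Strategy-Proof, Efficient Complete Exchange Can Respect Improvement for Exactly $n-2$ Divisions, or for All up to Probability $\Theta(1/n)$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a complete exchange (CE) problem, each of $n$ divisions must give up its worker and receive another. Kitahara and Uno obtain strategy-proofness and respecting improvement by confining trade to an assignment partition, at a cost in efficiency. We determine how much of respecting improvement can be kept when efficiency among \emph{all} complete exchanges is required. Preferences are strict and $n\ge3$.

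A strategy-proof, CE-efficient mechanism can respect improvement for a given set of divisions if and only if the set has at most $n-2$ members. A group strategy-proof chain mechanism attains this number, and lotteries cannot exceed it. Lotteries can, however, protect every division approximately. Among strategy-proof, ex post CE-efficient random mechanisms, the smallest worst-case probability loss from an improvement lies between $1/(3(n-2))$ and $2/n$.

Strategy-proofness admits no comparable relaxation. If an ex post CE-efficient mechanism respects improvement for everyone, then all but at most two divisions can gain probability at least $1/5$ by misreporting at some profile. We construct a CE-efficient mechanism that respects improvement for $n=4$. Whether one exists for $n\ge5$ is left open.
\end{abstract}

\noindent\textbf{Keywords:} Complete exchange, Respecting improvement, Strategy-proofness, Random assignment, House allocation, Job rotation

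\smallskip
\noindent\textbf{JEL Classification:} C78, D47, D82

\section{Introduction}

Under mandatory rotation, a division trains a worker whom it is certain to lose. The least it can ask is that making this worker more attractive will not bring it a worse replacement. This property is called respecting improvement (RI). \citet{KU} study it under complete exchange (CE), the requirement that no division keep its worker. Their two mechanisms are strategy-proof (SP) and respect improvement, but they operate within an assignment partition, which offers each division at most half of the workers. A division may therefore be denied its favorite worker even if nobody else wants that worker.

The natural target is CE-efficiency, that is, Pareto efficiency among all complete exchanges. Kitahara and Uno show that it is incompatible with SP and RI for three and four divisions. An incompatibility, however, does not say whether the conflict affects most divisions or only a few, or whether it fades in large markets. We therefore ask:
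\begin{itemize}
\item \emph{How much of respecting improvement can a strategy-proof, CE-efficient mechanism keep?}
\end{itemize}
The answer is that it can keep almost all of it. We begin with an example of the mechanism that does so.

\paragraph{Reserve Chain Serial Dictatorship (RC-SD)}
Take five divisions, where division $i$ owns worker $i$ and everyone ranks the workers $3\succ1\succ5\succ2\succ4$. Before preferences are reported, divisions $4$ and $5$ are named \emph{reserves}, and the others receive the priority $1\triangleright2\triangleright3$. There is no partition.
\begin{enumerate}
\item Division $1$ takes worker $3$, which passes the turn to division $3$.
\item Division $3$ takes worker $1$. Its owner has already moved, so division $2$ is next.
\item Division $2$ takes worker $5$.
\item The reserves share workers $2$ and $4$. By CE, division $4$ gets $2$ and division $5$ gets $4$.
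\end{enumerate}
If worker $2$ became division $1$'s favorite, division $2$ would move second and obtain worker $3$, so it would gain. The reserves have no such protection. Had division $2$ ranked worker $5$ last, division $5$ would have received worker $2$, whom it prefers to worker $4$.

\paragraph{Our Contribution}
First, we find the exact number of divisions that can be protected. RC-SD is CE-efficient and group strategy-proof, and it respects improvement for the $n-2$ divisions that are not reserves. No strategy-proof, CE-efficient mechanism protects $n-1$ divisions, even if it is random and efficient only ex post (Theorem~\ref{thm:count}).

Second, we find the optimal rate at which all divisions can be protected approximately. When the reserves are drawn at random, an improvement lowers a division's chance of receiving one of its $k$ best workers by at most $2/n$, for every $k$. No strategy-proof, ex post CE-efficient mechanism brings this figure below $1/(3(n-2))$ (Theorem~\ref{thm:rate}).

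Third, we show that the two incentive properties are far from interchangeable. If RI and ex post CE-efficiency hold exactly, then at least $n-2$ divisions can manipulate, and their worst-case gain is at least $1/5$ however large the market is (Theorem~\ref{thm:manip}). For $n=4$ we give an explicit CE-efficient mechanism that satisfies RI.

The three lower bounds follow from one inequality (Proposition~\ref{prop:main}). Its proof starts from profiles at which the first choices of $n-1$ divisions form a single cycle. The remaining division cannot keep its worker, so some member of the cycle must give way. RI shields most members, because they would be sure of their first choice if their own worker were slightly \emph{less} popular. Misreports by just three divisions then connect these profiles and force a conflict.

\paragraph{Limitations and Scope}
We keep the model of \citet{KU}, with one worker per division, strict preferences and a single round. Our bounds for lotteries differ by a factor of less than six, and we know the exact value only for $n=3$. We do not settle whether CE-efficiency and RI alone are compatible for $n\ge5$. For those sizes, Theorem~\ref{thm:manip} restricts any such mechanism without asserting that one exists.

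\paragraph{Related Literature}
The closest work is \citet{KU}. RC-SD borrows the owner-call rule of their Chain Serial Dictatorship, a relative of the turn-passing rule of \citet{AS}. Its last step resembles the last-two rule of the baseball draft that they analyze, except that our last two divisions are fixed in advance. Their impossibility results concern deterministic mechanisms, RI for all divisions, and $n\le4$. They leave larger markets and randomization open. Their introduction states that CE-efficiency and RI are compatible for $n=4$, but no mechanism is given, and their Section~5.3 lists $n\ge4$ as open.

Respecting improvement goes back to \citet{BS} in student placement and was studied for schools by \citet{HKN}. In the housing market of \citet{SS}, \citet{BKKV} prove that top trading cycles (TTC) satisfies it, and \citet{SBF} study the property for the core. \citet{Ehlers} derives it from individual rationality, strategy-proofness and non-bossiness. \citet{Klijn} characterizes TTC by pair-efficiency, RI and SP. These results allow agents to keep their endowments, so they do not apply under CE. We compare lotteries by stochastic dominance, as in \citet{BM}.

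\section{Assignment Problems}

Let $N=\{1,\dots,n\}$, with $n\ge3$, index both the divisions and the workers. Division $i$ owns worker $i$ and has a strict preference $\succ_i$ over workers, with weak part $\succeq_i$. An \textbf{assignment} is a bijection $\mu:N\to N$, where $\mu_i=\mu(i)$ is the worker given to division $i$. It is a \textbf{CE assignment} if $\mu_i\ne i$ for all $i$. A CE assignment is \textbf{CE-efficient} if no CE assignment Pareto dominates it. A division's \textbf{first choice} is its best worker other than its own.

\begin{definition}[Improvement]
A profile $\succ'$ is an \textbf{improvement for $i$} with respect to $\succ$ if $\succ'_i=\succ_i$ and, for each $r\ne i$, the ranking $\succ'_r$ is obtained from $\succ_r$ by moving worker $i$ up by zero or more places.
\end{definition}

\begin{definition}[Mechanism]
A \textbf{(random) mechanism} maps each preference profile $\succ$ to a probability distribution $\Pr_\succ$ over CE assignments. It is \textbf{deterministic} if each of these distributions is a point mass.
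\end{definition}

\subsection{Respecting Improvement, Standard Properties, and Their Gaps}

We measure the failure of each property in units of probability.

\begin{definition}[Gaps]
Fix a mechanism. The \textbf{RI gap} of division $i$ is
\[
\eps_i=\max\bigl\{\Pr\nolimits_{\succ}(\mu_i\succeq_i x)-\Pr\nolimits_{\succ'}(\mu_i\succeq_i x)\bigr\},
\]
where the maximum is over workers $x$, profiles $\succ$, and improvements $\succ'$ for $i$ with respect to $\succ$. The \textbf{SP gap} of division $i$ is
\[
\sigma_i=\max\bigl\{\Pr\nolimits_{(\succ'_i,\succ_{-i})}(\mu_i\succeq_i x)-\Pr\nolimits_{\succ}(\mu_i\succeq_i x)\bigr\},
\]
where the maximum is over workers $x$, profiles $\succ$, and reports $\succ'_i$. The \textbf{efficiency gap} is
\[
\delta=\max_\succ\ \Pr\nolimits_\succ(\mu\text{ is not CE-efficient at }\succ).
\]
\end{definition}

All gaps are nonnegative. A mechanism \textbf{respects improvement for $i$} if $\eps_i=0$. It is \textbf{strategy-proof} if $\sigma_i=0$ for all $i$, and \textbf{(ex post) CE-efficient} if $\delta=0$. For deterministic mechanisms, every gap is $0$ or $1$ and these are the notions of \citet{KU}. If division $i$ has utilities in $[0,1]$ consistent with $\succ_i$, summation by parts shows that an improvement costs it at most $\eps_i$ in expected utility.

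A deterministic mechanism is \textbf{group strategy-proof} if no coalition has a joint misreport that makes all its members weakly better off and one of them strictly better off.

\section{Reserve Chain Serial Dictatorship}

Without a partition, a serial dictatorship may leave its last division with that division's own worker. Setting aside two divisions removes this danger.

\begin{definition}[RC-SD]
Fix two distinct divisions $p,q$, the \textbf{reserves}, and a priority order $\triangleright$ on $S=N\setminus\{p,q\}$.

\emph{Stage 1 (Chain).} The members of $S$ move one at a time, starting with the one of highest priority. The mover takes its best remaining worker other than its own. If the owner of that worker is in $S$ and has not moved, it moves next. Otherwise, the highest-priority member of $S$ that has not moved is next.

\emph{Stage 2 (Reserves).} Once all of $S$ has moved, two workers remain. Among the ways of giving them to $p$ and $q$ that satisfy CE, division $p$ selects the one it prefers.
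\end{definition}

Stage~2 is always feasible. If worker $p$ remains, give it to $q$ and give the other worker to $p$. The case in which worker $q$ remains is symmetric. If neither remains, both ways satisfy CE.

\textbf{Random RC-SD} draws $(p,q)$ and $\triangleright$ uniformly at random, independently of the reports, and then runs RC-SD.

\section{Properties of Reserve Chain Serial Dictatorship}

\begin{theorem}\label{thm:rcsd}
RC-SD is CE-efficient and group strategy-proof, and it respects improvement for every division other than the two reserves.
\end{theorem}

\begin{proof}
Regard $p$ as the last mover. Its menu consists of the workers it can receive in Stage~2. The $n-1$ choices determine the assignment.

\textbf{CE-efficiency.} Let $\mu$ be the outcome and let $\nu\neq\mu$ be a CE assignment. Let $i$ be the first mover with $\nu_i\ne\mu_i$. Since $\nu$ satisfies CE and agrees with all earlier choices, $\nu_i$ was on $i$'s menu. Hence $\mu_i\succ_i\nu_i$, and $\nu$ does not Pareto dominate $\mu$.

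\textbf{Group strategy-proofness.} Suppose that a coalition's misreport changes the outcome, and consider the first choice that changes. The mover and its menu are the same in both runs. So the mover belongs to the coalition and receives a worker it truly likes less.

\textbf{RI.} Let $\succ'$ be an improvement for $i\in S$ with respect to $\succ$. If the two runs coincide until $i$ moves, then $i$ receives the same worker in both. Otherwise, consider the first choice that differs. It is made by some $r\ne i$, before $i$ has moved, when the set $R$ of remaining workers is the same in both runs. Only worker $i$ has risen in $r$'s ranking, so $r$ takes worker $i$ under $\succ'$. Division $i$ then moves at once and gets its best worker in $R\setminus\{i\}$. Under $\succ$, it gets some worker in $R\setminus\{i\}$.
\end{proof}

\begin{corollary}\label{cor:random}
Random RC-SD is strategy-proof and ex post CE-efficient, and $\eps_i\le2/n$ for every division $i$.
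\end{corollary}

\begin{proof}
The first two properties hold for every draw. For the third, use the same draw before and after an improvement for $i$. Division $i$ can lose only if it is a reserve, which has probability $2/n$.
\end{proof}

\section{The Limits of the Efficiency-Incentive Trade-off}

We now show that Theorem~\ref{thm:rcsd} is optimal and that Corollary~\ref{cor:random} is optimal up to a constant factor.

\begin{theorem}\label{thm:count}
For $n\ge3$ and $S\subseteq N$, the following are equivalent.
\begin{enumerate}
\item[(a)] $|S|\le n-2$.
\item[(b)] Some deterministic, group strategy-proof, CE-efficient mechanism respects improvement for every division in $S$.
\item[(c)] Some strategy-proof, ex post CE-efficient random mechanism respects improvement for every division in $S$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rate}
For $n\ge3$, let $\eps^*(n)$ be the infimum of $\max_i\eps_i$ over all strategy-proof, ex post CE-efficient random mechanisms. Then
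\[
\frac1{3(n-2)}\le\eps^*(n)\le\frac2n .
\]
\end{theorem}

\begin{theorem}\label{thm:manip}
For $n\ge3$, if an ex post CE-efficient random mechanism respects improvement for every division, then $\sigma_i\ge1/5$ for at least $n-2$ divisions $i$.
\end{theorem}

For $n\ge4$, the lower bounds rest on the following inequality. It does not contain the RI gap of division $z$, and it contains the SP gaps of only three divisions.

\begin{proposition}\label{prop:main}
Let $n\ge4$ and let $h,j,v,z$ be distinct divisions. For any mechanism, writing $e_i=\eps_i+\delta$,
\begin{equation}\label{eq:main}
3\sum_{t\notin\{h,j,v,z\}}e_t+2(e_h+e_j+e_v)+\sigma_h+2\sigma_v+2\sigma_z\ \ge\ 1 .
\end{equation}
In particular, $3(n-2)(\max_i\eps_i+\delta)+5\max_i\sigma_i\ge1$.
\end{proposition}

\subsection{Assignments Forced by CE-Efficiency}

The first lemma compares an efficient assignment with one that all divisions but one weakly prefer.

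\begin{lemma}[Single Chain]\label{lem:chain}
Let $\mu$ be CE-efficient and let $\ell\in N$. Let $\tau\ne\mu$ be an assignment such that $\tau_i\ne i$ and $\tau_i\succeq_i\mu_i$ for all $i\ne\ell$. Then the divisions with $\tau_i\ne\mu_i$ can be listed as $i_1,\dots,i_m$, with $i_m=\ell$, so that:
\begin{enumerate}
\item[(i)] $\mu(i_1)=\tau(\ell)$, and $\mu(i_{s+1})=\tau(i_s)$ for $s<m$;
\item[(ii)] there are no $r<s$ with $\mu(i_r)\ne i_s$ and $\mu(i_r)\succ_{i_s}\mu(i_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
These are the divisions moved by the permutation $\mu^{-1}\circ\tau$. If a nontrivial cycle of this permutation avoided $\ell$, giving each of its members its $\tau$-worker would produce a CE assignment that Pareto dominates $\mu$. So there is exactly one nontrivial cycle, and it contains $\ell$. Listing it with $\ell$ last gives (i).

If (ii) fails, give $i_r,\dots,i_{s-1}$ their $\tau$-workers and give $\mu(i_r)$ to $i_s$. By (i), this permutes the workers held by $i_r,\dots,i_s$. None of $i_r,\dots,i_{s-1}$ is $\ell$, so the result satisfies CE and Pareto dominates $\mu$, a contradiction.
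\end{proof}

The second lemma applies when preferences themselves define something like an assignment partition, with one division and one worker left over.

\begin{lemma}[Forcing]\label{lem:force}
Fix a profile and two distinct divisions $t,\ell$, and let $x$ be $t$'s first choice. Suppose that:
\begin{enumerate}
\item[(A)] the divisions in $N\setminus\{\ell\}$ are partitioned into groups $N_k$, and the workers in $N\setminus\{t\}$ into sets $X_k$, where $|N_k|=|X_k|$, $N_k\cap X_k=\emptyset$, each division in $N_k$ ranks $X_k$ above all other workers, and one of the pairs $(N_k,X_k)$ is $(\{t\},\{x\})$;
\item[(B)] every division other than $t$ and $x$ prefers worker $t$ to worker $x$.
\end{enumerate}
Then every CE-efficient assignment gives worker $x$ to division $t$.
\end{lemma}

\begin{proof}
Suppose that $\mu$ is CE-efficient and $\mu_t\ne x$. Define an assignment $\tau$ as follows. Set $\tau_\ell=t$. In each group $N_k$, set $\tau_i=\mu_i$ whenever $\mu_i\in X_k$, and match the other members of $N_k$ arbitrarily to the rest of $X_k$. By (A), $\tau_t=x$ and Lemma~\ref{lem:chain} applies.

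Division $t$ is on the list and is not its last member. Its successor $i_s$ holds worker $x$, so $i_s\notin\{t,x\}$. By (B), $i_s$ prefers worker $t=\mu(i_1)$ to $x$. This contradicts (ii) with $r=1$.
\end{proof}

\begin{definition}[Secure Division]
Division $t$ is \textbf{secure} at $\succ$ if $\succ$ is an improvement for $t$ with respect to some profile at which every CE-efficient assignment gives $t$ its first choice.
\end{definition}

If $t$ is secure at $\succ$, the definitions of $\delta$ and $\eps_t$ give
\begin{equation}\label{eq:secure}
\Pr\nolimits_\succ(t\text{ does not receive its first choice})\le\eps_t+\delta=e_t .
\end{equation}

\subsection{The Inequality for $n\ge4$}

Relabel the divisions so that $h=n-3$, $j=n-2$, $v=n-1$ and $z=n$. We specify a ranking by displaying an initial segment. \emph{The undisplayed workers follow in increasing order, except that the division's own worker comes last.}

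The proof uses seven profiles. In all of them, each division $t<h$ has the ranking
\[
\succ_t:\quad t+1,\ z,\ v .
\]
There is no such division when $n=4$. Table~\ref{tab:profiles} gives the other four rankings.

\begin{table}[ht]
\centering
\caption{The seven profiles. A box marks the one ranking that differs from the row above.}
\label{tab:profiles}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}cccccl@{}}
\toprule
Profile & Div.\ $h$ & Div.\ $j$ & Div.\ $v$ & Div.\ $z$ & Secure divisions used\\
\midrule
$\succ^1$ & $j,z,v$ & $v,z$ & $1,z$ & $j,v$ & all $t<h$, and $j$, $v$\\
$\succ^2$ & $\boxed{j,v,z}$ & $v,z$ & $1,z$ & $j,v$ & \\
$\succ^3$ & $j,v,z$ & $v,z$ & $1,z$ & $\boxed{1}$ & all $t\le h$\\
$\succ^4$ & $j,v,z$ & $v,z$ & $1,z$ & $\boxed{1,v}$ & \\
$\succ^5$ & $j,v,z$ & $\boxed{z,v}$ & $1,z$ & $1,v$ & \\
$\succ^6$ & $j,v,z$ & $z,v$ & $\boxed{1}$ & $1,v$ & all $t\le h$\\
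$\succ^7$ & $j,v,z$ & $z,v$ & $\boxed{j,z}$ & $1,v$ & $j$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:secure}
The divisions in the last column of Table~\ref{tab:profiles} are secure at the corresponding profiles.
\end{lemma}

Appendix~\ref{app:secure} verifies this from Lemma~\ref{lem:force}. We need one further consequence of efficiency.

\begin{lemma}\label{lem:claimant}
Every CE-efficient assignment at $\succ^2$ gives worker $j$ to division $h$ or to division $z$.
\end{lemma}

\begin{proof}
The first choices of the divisions other than $z$ form the cycle $1\to2\to\dots\to v\to1$. Let $\tau$ assign these first choices, and set $\tau_z=z$. Suppose that $\mu$ is CE-efficient and $\mu_h\ne j$, and apply Lemma~\ref{lem:chain} with $\ell=z$. Division $h$ is on the list, and its successor holds worker $j$. Division $z$ is last on the list and ranks worker $j$ first. By (ii), the successor of $h$ must be $z$.
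\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $P_k$ for $\Pr_{\succ^k}$, and let $M=\sum_{t<h}e_t$. When only division $i$'s ranking changes, the definition of $\sigma_i$ has two consequences.
\begin{itemize}
\item[(S1)] If both rankings have first choice $x$, the probabilities that $i$ receives $x$ differ by at most $\sigma_i$.
\item[(S2)] If one ranking puts $x$ last in $N\setminus\{i\}$, the probability that $i$ receives $x$ under that ranking exceeds the probability under the other by at most $\sigma_i$.
\end{itemize}
We bound the probability that $v$ receives worker $1$ at $\succ^6$, and then the probability that it does not.

\medskip
\textbf{Step 1: Division $z$ wins worker $j$.}
Suppose that all the divisions listed as secure at $\succ^1$ receive their first choices. Then workers $j$ and $z$ are left for divisions $h$ and $z$, and CE gives worker $j$ to $z$. By \eqref{eq:secure} and the union bound,
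\[
P_1(\mu_h=j)\le M+e_j+e_v .
\]
By (S1) for $h$, $P_2(\mu_h=j)\le M+e_j+e_v+\sigma_h$. Lemma~\ref{lem:claimant} now gives
\[
P_2(\mu_z\ne j)\le M+e_j+e_v+\delta+\sigma_h .
\]

\textbf{Step 2: Division $z$ wins worker $1$.}
At $\succ^3$, division $z$ ranks $v$ last in $N\setminus\{z\}$. By (S2),
\[
P_3(\mu_z=v)\le P_2(\mu_z=v)+\sigma_z\le M+e_j+e_v+\delta+\sigma_h+\sigma_z .
\]
If divisions $1,\dots,h$ receive their first choices, they take workers $2,\dots,j$, so that $\mu_z\in\{1,v\}$. At $\succ^3$ this fails with probability at most $M+e_h$. Hence
\[
P_3(\mu_z\ne1)\le2M+e_h+e_j+e_v+\delta+\sigma_h+\sigma_z .
\]

\textbf{Step 3: Division $v$ loses worker $1$.}
By (S1) for $z$,
\[
P_4(\mu_v=1)\le P_4(\mu_z\ne1)\le P_3(\mu_z\ne1)+\sigma_z .
\]
Profile $\succ^4$ is an improvement for $v$ with respect to $\succ^5$, so $P_5(\mu_v=1)\le P_4(\mu_v=1)+\eps_v$. By (S1) for $v$, $P_6(\mu_v=1)\le P_5(\mu_v=1)+\sigma_v$. Since $\delta+\eps_v=e_v$, we obtain
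\begin{equation}\label{eq:upper}
P_6(\mu_v=1)\le2M+e_h+e_j+2e_v+\sigma_h+\sigma_v+2\sigma_z .
\end{equation}

\textbf{Step 4: Division $v$ wins worker $1$.}
At $\succ^7$, division $j$ is secure and its first choice is $z$. Thus $P_7(\mu_v=z)\le e_j$. At $\succ^6$, division $v$ ranks $z$ last in $N\setminus\{v\}$, so (S2) gives $P_6(\mu_v=z)\le e_j+\sigma_v$. If divisions $1,\dots,h$ receive their first choices, then $\mu_v\in\{1,z\}$. At $\succ^6$ this fails with probability at most $M+e_h$. Hence
\begin{equation}\label{eq:lower}
P_6(\mu_v\ne1)\le M+e_h+e_j+\sigma_v .
\end{equation}

Adding \eqref{eq:upper} and \eqref{eq:lower} gives \eqref{eq:main}. The coefficients of the $e_i$ in \eqref{eq:main} sum to $3(n-4)+6=3(n-2)$, which gives the last assertion.
\end{proof}

\subsection{The Case $n=3$ and Proofs of the Theorems}

With three divisions, strategy-proofness plays no role. The next result is a quantitative form of Proposition~5.3 of \citet{KU}.

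\begin{proposition}\label{prop:three}
For $n=3$, every ex post CE-efficient mechanism satisfies $2\eps_a+\eps_b\ge1$ for all distinct divisions $a,b$.
\end{proposition}

\begin{proof}
Take $a=1$ and $b=2$. Let each division rank its own worker last, and name a profile by its three first choices. The only CE assignments are $\alpha=(2,3,1)$ and $\beta=(3,1,2)$. Efficiency forces $\alpha$ at profile $231$ and $\beta$ at profile $312$.

Profile $211$ is an improvement for division $1$ with respect to $231$, so $\Pr_{211}(\alpha)\ge1-\eps_1$. Profile $311$ is an improvement for division $1$ with respect to $312$, so $\Pr_{311}(\beta)\ge1-\eps_1$. Finally, $211$ is an improvement for division $2$ with respect to $311$, and at these two profiles division $2$ receives its first choice only under $\beta$. Hence $\Pr_{211}(\beta)\ge1-\eps_1-\eps_2$. The claim follows from $\Pr_{211}(\alpha)+\Pr_{211}(\beta)=1$.
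\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
If (a) holds, choose both reserves outside $S$. Theorem~\ref{thm:rcsd} then gives (b), and (b) clearly implies (c). Suppose that (c) holds with $|S|\ge n-1$. For $n=3$, this contradicts Proposition~\ref{prop:three}. For $n\ge4$, choose $z$ with $N\setminus\{z\}\subseteq S$. Every term on the left of \eqref{eq:main} is then zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound is Corollary~\ref{cor:random}. The lower bound follows from Proposition~\ref{prop:three} for $n=3$, and from Proposition~\ref{prop:main} with $\delta=0$ and all $\sigma_i=0$ for $n\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manip}]
For $n=3$ there is no such mechanism, by Proposition~\ref{prop:three}. For $n\ge4$, suppose that three divisions have SP gaps below $1/5$, and call them $h,v,z$. All $e_i$ are zero, so the left side of \eqref{eq:main} is less than $1$, a contradiction.
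\end{proof}

\begin{remark}[Exact Value for $n=3$]
We have $\eps^*(3)=1/3$. Let a uniformly random division choose between $\alpha$ and $\beta$. This mechanism is strategy-proof and ex post CE-efficient. An improvement for a given division can move one of the other two divisions only toward $\alpha$, and the remaining one only toward $\beta$. So it changes each probability by at most $1/3$.
\end{remark}

\begin{remark}[CE-TTC]
\citet[Proposition~5.1]{KU} show that their CE-TTC mechanism is strategy-proof and CE-efficient, and they ask whether it violates RI for $n\ge4$. By Theorem~\ref{thm:count}, it does so for at least two divisions. This holds for every initial reassignment, and for every lottery over initial reassignments that is independent of the reports.
\end{remark}

\subsection{Results for $n=4$: CE-Efficiency and RI without Strategy-Proofness}

The SP gaps cannot simply be deleted from Proposition~\ref{prop:main}, as the following mechanism for four divisions shows. It ignores where a division ranks its own worker. Each division points to its first choice, and the resulting graph has a cycle of length $4$, $2$ or $3$.
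\begin{enumerate}
\item If there is a $4$-cycle, every division receives its first choice.
\item If there is a $2$-cycle, its members swap workers, and so do the other two divisions.
\item If there is a $3$-cycle, the fourth division points to some member $a$ of it. Write $a$'s ranking as $b\succ_a s\succ_a w$. Then $s$ and $w$ both point to $a$, and $b$ points to $s$ or $w$. Assign
\[
\mu_a=b,\qquad \mu_b=w,\qquad \mu_w=s,\qquad \mu_s=a .
\]
\end{enumerate}
In rule~3, the contested worker goes to the claimant whose worker is ranked higher by the contested worker's owner.

\begin{proposition}\label{prop:four}
For $n=4$, this deterministic mechanism is CE-efficient and respects improvement for every division.
\end{proposition}

\begin{proof}
\textbf{CE-efficiency.} This is clear under rule~1. Under rules~2 and~3, two divisions receive their first choices, namely the members of the $2$-cycle or $a$ and $s$. There is only one way to complete their assignments subject to CE.

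\textbf{RI.} It suffices to consider a division $r\ne i$ that moves worker $i$ up one place in its ranking of $N\setminus\{r\}$. If $r$'s first choice is unchanged, the outcome changes only under rule~3 with $r=a$. Then $i$ takes the role of $s$ and receives its first choice.

Now suppose that $i$ becomes $r$'s first choice, so that $r$'s old first choice is now second. We may assume that $i$ does not receive its own first choice afterwards. With roles named at the new profile, there are three cases.
\begin{itemize}
\item \emph{Rule~2 applies and $i$ is outside the $2$-cycle.} Since $r$ points to $i$, it is outside the cycle too. The cycle was therefore present before, and the outcome is unchanged.
\item \emph{Rule~3 applies and $i=b$.} Only $a$ points to $b$, so $r=a$, and $a$ previously pointed to $s$. Then $\{a,s\}$ was a $2$-cycle, and $b$ received $w$, as it does now.
\item \emph{Rule~3 applies and $i=w$.} Then $r=b$, which previously pointed to $a$ or to $s$. If it pointed to $a$, then $\{a,b\}$ was a $2$-cycle, and $w$ received $s$, as it does now. If it pointed to $s$, rule~3 applied with the same roles, and the outcome is unchanged.\qedhere
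\end{itemize}
\end{proof}

\section{Applications}

\paragraph{The NPB Active Player Draft}
\citet{KU} model this Japanese baseball draft as a complete exchange among twelve clubs, each listing one player. They show that the current rule is CE-efficient but violates SP and RI. Their reform restores both properties by allowing only cross-league transfers.

If same-league transfers are acceptable, RC-SD offers a different reform. It retains the chain format and CE-efficiency, is group strategy-proof, and respects improvement for ten of the twelve clubs. No strategy-proof, CE-efficient draft does so for eleven. Drawing the reserves by lot after players have been listed limits every club's RI gap to $1/6$. No strategy-proof, ex post CE-efficient lottery brings all the gaps below $1/30$.

\paragraph{Teacher Rotation}
The guarantee becomes stronger with scale. Suppose that $200$ schools each release one teacher. Under Random RC-SD, every teacher is eligible for every other school, truthful reporting is dominant, and the outcome is CE-efficient. Improving a teacher can cost a school at most one percent of its utility range in expectation.

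\section{Conclusion}

Strategy-proofness and CE-efficiency are compatible with respecting improvement for exactly $n-2$ divisions. With lotteries, they are compatible with respecting improvement for everyone up to a gap of order $1/n$, and no smaller order is possible. By contrast, exact RI and CE-efficiency would leave almost every division with a profitable misreport of constant size. Of the two incentive properties, RI is thus much the cheaper to relax.

Three questions remain. The first is the asymptotic constant in Theorem~\ref{thm:rate}. The second is whether Proposition~\ref{prop:four} extends to $n\ge5$. The third is how small the efficiency gap can be when SP and RI hold exactly. For $n\ge4$, Proposition~\ref{prop:main} bounds it below by $1/(3(n-2))$, and we have no matching construction.

\appendix
\section{Verification of the Secure Divisions}\label{app:secure}

\begin{proof}[Proof of Lemma~\ref{lem:secure}]
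For each listed division $t$, we lower worker $t$ within the displayed segment of one other division's ranking. The original profile is an improvement for $t$ with respect to the modified one. It remains to show that every CE-efficient assignment at the modified profile gives $t$ its first choice. Unless stated otherwise, each group in condition (A) of Lemma~\ref{lem:force} is a single division, paired with its first choice.

\medskip
\textbf{Case 1: $t<h$ at $\succ^1$, and $t\le h$ at $\succ^3$ and $\succ^6$.}
Here $x=t+1\in\{2,\dots,j\}$.

We first check (B). Worker $t+1$ is displayed only by division $t$. The one possible exception is worker $j$ in $z$'s ranking at $\succ^1$, which would require $t=h$ and is excluded. So every division other than $t$ and $t+1$ either displays worker $t$ or lists it before $t+1$ in the increasing part of its ranking. Reordering a displayed segment does not affect this.

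We now check (A).
\begin{itemize}
\item \emph{$t=1$ at $\succ^1$ or $\succ^3$.} Change $v$'s ranking from $1,z$ to $z,1$, and take $\ell=z$. The first choices of the other divisions form the path $1\to\dots\to j\to v\to z$. They are distinct and cover $N\setminus\{1\}$.
\item \emph{$t=1$ at $\succ^6$.} Change $z$'s ranking from $1,v$ to $v,1$, and take $\ell=v$. The first choices of the other divisions form the path $1\to\dots\to j\to z\to v$. They are distinct and cover $N\setminus\{1\}$.
\item \emph{$t\ge2$.} Change the ranking of division $t-1$ from $t,z,v$ to $z,v,t$, and take $\ell=z$. Pair the group $\{t-1,j\}$ with the workers $\{v,z\}$. These sets are disjoint, and both divisions rank $\{v,z\}$ on top. Each division $r\le h$ other than $t-1$ has first choice $r+1$, and $v$ has first choice $1$. These first choices are distinct and cover $\{1,\dots,j\}\setminus\{t\}$.
\end{itemize}

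\textbf{Case 2: $t=v$ at $\succ^1$.}
Here $x=1$. Change $j$'s ranking from $v,z$ to $z,v$, and take $\ell=z$. The first choices of the other divisions form the path $v\to1\to\dots\to j\to z$, which gives (A). Every division other than $v$ displays worker $v$ and does not display worker $1$, which gives (B).

\medskip
\textbf{Case 3: $t=j$ at $\succ^1$ and $\succ^7$.}
At $\succ^1$, change $h$'s ranking from $j,z,v$ to $z,j,v$. The first choices then form the $n$-cycle
\[
1\to\dots\to h\to z\to j\to v\to1 .
\]
At $\succ^7$, change $h$'s ranking from $j,v,z$ to $v,j,z$. The first choices then form the $n$-cycle
\[
1\to\dots\to h\to v\to j\to z\to1 .
\]
In both cases, giving every division its first choice is a CE assignment, so it is the only CE-efficient one.
\end{proof}

\end{document}
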